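# Slow Triangulations of the Cube and the Limits of Geometric Mixing Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that the mixing time and log-Sobolev bounds of Montenegro and Son for geometric Markov chains are optimal up to constant factors, which answers their Problem 1 in the negative. Our simplest example is, up to a linear map, a triangulation of the $n$-cube with mixing time $\Theta(n^4)$, where the proposed bound was $O(n^3\log n)$. We also show that their hypothesis on facet normals cannot be dropped. For large $n$ the $n$-cube has a unimodular triangulation on which every walk between adjacent simplices with uniform stationary distribution needs $n^{\Omega(\sqrt n)}$ steps to mix.

## 1. INTRODUCTION

One way to prove that a Markov chain mixes rapidly is to draw its states as the cells of a convex body. A bottleneck in the chain would give a cut of small area, which convexity forbids, and the conductance theorem of Sinclair and Jerrum [23] then bounds the mixing time $\tau$. Karzanov and Khachiyan [13] treated linear extensions of a partial order in this way, and Dyer and Frieze [6] sharpened the isoperimetric inequality involved.

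Montenegro and Son [20] combined this method with average conductance [19] and an inequality of Houdré [10]. Write $\Phi_g$ for the conductance bound that the geometry provides, $\lambda$ for the spectral gap and $\rho$ for the log-Sobolev constant. They proved

$$\tau=O(1/\Phi_g^2),\qquad \rho=\Omega(\Phi_g^2),\qquad \rho=\Omega(\sqrt\lambda\,\Phi_g).\tag{1}$$

Their Problem 1 asks whether this can be strengthened. With $p$ the probability of each transition, it proposes

$$\tau=O\big(p\log(1/p)/\Phi_g^2\big),\qquad \rho=\Omega(\Phi_g^2/p).\tag{2}$$

The first bound in (2) is correct for grids. It also matches Wilson's $O(n^3\log n)$ for linear extensions [25], and later sharp results for adjacent transpositions on a segment [15] and a cycle [2] are of the same order. The two matroid problems in [20] were settled by Jerrum and Son [11], but we have not found an answer to Problem 1 in the literature.

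Our first result is that all three bounds in (1) are tight. We construct chains in dimension $n$ with $p=\Theta(1/n)$ and $\Phi_g=\Theta(n^{-2})$, depending on an integer $a$ that ranges from $1$ to order $\sqrt n$, for which

$$\lambda=\Theta(a^2/n^4),\qquad \rho=\Theta(a/n^4),\qquad \tau=\Theta(n^4/a).$$

For $a=1$ the body is a linear image of the cube, and both parts of (2) fail. For $a$ of order $\sqrt n$ the spectral gap has the order $n^{-3}$ that (2) predicts, yet $\rho=\Theta(n^{-7/2})$. So the fractional power in (1), which was unnecessary in every example that [20] could evaluate, does occur.

Our second result concerns the hypotheses. The theorem of [20] assumes that the cells have equal volume and that their facet normals are controlled. One might hope that the second assumption is unnecessary when the body is the unit cube and the cells are unimodular simplices. We construct such a triangulation with a balanced cut crossed by only $n^{-(1/4-o(1))\sqrt n}\,n!$ edges.

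Several ingredients are borrowed. The first examples are alcoved polytopes [16], and their graphs are familiar from toric partial orders [5] and friends-and-strangers graphs [3]. Lee and Vempala [18] used a cone to separate the log-Sobolev and Poincaré constants of a convex body, and our parameter $a$ adapts that idea. Our lower bound on $\lambda$ averages a continuous flow over facets, as in mixed finite element methods [21]. The second construction uses staircase triangulations of prisms [4], ordered so that they carry out a continuous form of Ryser's greedy algorithm [22].

Section 2 collects the definitions and tools. Section 3 proves the first result and Section 4 the second. Section 5 lists some remaining questions, and the Appendix proves two lemmas.

## 2. PRELIMINARIES

All chains have a finite state space $V$ and uniform stationary distribution $\pi$. They are reversible unless we say otherwise. For a stationary step $(X_0,X_1)$ put $\mathcal E(f,f)=\frac12\mathbb E(f(X_0)-f(X_1))^2$, and let

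$$\lambda=\inf_f\frac{\mathcal E(f,f)}{\operatorname{Var}f},\qquad \rho=\inf_f\frac{\mathcal E(f,f)}{\operatorname{Ent}f^2},\qquad \Phi(x)=\min_{0<\pi(S)\le x}\Pr[X_1\notin S\mid X_0\in S].$$

Here $\operatorname{Ent}g=\mathbb E[g\log(g/\mathbb Eg)]$. The conductance is $\Phi=\Phi(1/2)$, and $\lambda\ge\Phi^2/2$ [23]. The mixing time $\tau$ is the number of steps needed to reach variation distance $1/e$ from the worst start. We write $Cut(S)$ for the set of edges leaving $S$. All implied constants are absolute, and $N=n+1$ throughout.

Let a convex body $K$ of dimension $n$ be triangulated by simplices of equal volume. The *walk on the triangulation* moves to each simplex sharing a facet with the current one with probability $p=1/(2N)$. Fix a norm $\|\cdot\|$ with dual $\|\cdot\|^*$. Suppose that every interior facet $F$ of a simplex $\Delta$, with Euclidean unit normal $u_F$, satisfies

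$$\operatorname{area}(F)\,\|u_F\|^*\le\beta\operatorname{vol}(\Delta).\tag{3}$$

Then we set

$$\Phi_g=\frac{2p}{\beta\operatorname{diam}K},$$

with the diameter measured in $\|\cdot\|$. When all the areas agree and all the dual norms agree, the walk is *geometrically constructible* in the sense of [20]. The proof of the next theorem uses this assumption only through (3). For the underlying isoperimetric inequality see also [12].

**Theorem 2.1 (Montenegro & Son).** *For such a walk, $\Phi\ge\Phi_g$ and $\Phi(x)\ge\frac12\Phi_g(1+\log(1/x))$ for $x\le 1/2$. Moreover $\tau=O(1/\Phi_g^2)$, $\rho\ge\Phi_g^2/36$ and $\rho\ge\sqrt\lambda\,\Phi_g/24$.*

We also need a mixing bound that takes $\lambda$ into account.

**Corollary 2.2.** *For such a walk, $\tau=O\big(1/(\sqrt\lambda\,\Phi_g)\big)$.*

**Proof.** Goel, Montenegro and Tetali [8] show that a chain with holding probabilities at least $1/2$ has
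$$\tau=O\Big(1+\int_{1/|V|}^{8}\frac{dv}{v\Lambda(v)}\Big).$$
Here the spectral profile satisfies $\Lambda(v)\ge\lambda$ for all $v$, and $\Lambda(v)\ge\Phi(v)^2/2$ for $v\le1/2$. By Theorem 2.1 the integral is at most

$$\frac{\log16}{\lambda}+\int_0^\infty\frac{ds}{\max(\lambda,\Phi_g^2s^2/8)}=\frac{\log16}{\lambda}+\frac{2\sqrt8}{\sqrt\lambda\,\Phi_g}.$$

Since $\Phi_g^2/2\le\lambda\le 1$, the last term dominates up to a constant. □

Slow mixing will follow from finding two sets that are far apart. The following bounds are standard: the first is Herbst's argument [17] and the second is Carne's [1].

**Lemma 2.3.** *Suppose that $A,B\subseteq V$ are nonempty and at distance at least $L$ in the graph of a reversible chain. Then, with $X_0\sim\pi$,*

$$\rho\le\frac1{L^2}\log\frac1{\pi(A)\pi(B)},\qquad \Pr[X_m\in B\mid X_0\in A]\le\frac{2e^{-L^2/(2m)}}{\sqrt{\pi(A)}}.$$

The short proof is in the Appendix.

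## 3. ALCOVES AND THE TIGHTNESS OF THE GEOMETRIC BOUNDS

The quantity $\Phi_g$ measures a body in a norm suited to its facets. We first show that, for a natural class of triangulations, the spectral gap is governed by Euclidean length instead. We then choose a body on which the two measurements disagree.

### 3.1 The Spectral Gap

Let $N\ge3$ and $H=\mathbb R^N/\mathbb R(1,\dots,1)$. We identify $H$ with the sum-zero hyperplane, with Euclidean length $|\cdot|$. The hyperplanes $x_u-x_v\in\mathbb Z$ cut $H$ into congruent simplices called *alcoves*. A convex finite union of alcoves is an *alcoved polytope*.

Think of the coordinates modulo 1 as the positions of $N$ cards on a circle. Inside an alcove the cyclic order of the cards is fixed. The gaps $g_1,\dots,g_N$ between consecutive cards are the barycentric coordinates of the alcove, and each gradient $b_i=\nabla g_i$ has the form $e_u-e_v$. We use three consequences.

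**(A)** Both $\sum_i b_ib_i^T$ and the Gram matrix of the $b_i$ are Laplacians of an $N$-cycle. Their nonzero eigenvalues lie between $4\sin^2(\pi/N)\ge16/N^2$ and $4$.

**(B)** The neighbour across the facet $g_i=0$ is the image of the alcove under the reflection $x\mapsto x-g_i(x)b_i$. The two centroids therefore differ by $b_i/N$.

**(C)** Every altitude has length $1/\sqrt2$, so every facet has area $\sqrt2\,n\operatorname{vol}(\Delta)$. Two vertices differ by a 0/1 vector modulo constants, so the Euclidean diameter of an alcove is at most $\sqrt N/2$.

Use the norm $\|x\|=\max_u x_u-\min_u x_u$. Every unit facet normal has dual norm $1/\sqrt2$. The walk on an alcoved polytope is thus geometrically constructible, (3) is an equality with $\beta=n$, and

$$\Phi_g=\frac1{nN\operatorname{diam}K}.\tag{4}$$

For $x$ uniform on $K$, let $\sigma^2$ be the largest variance of $\langle w,x\rangle$ over unit vectors $w\in H$. Let $C_P$ be the least constant such that $\operatorname{Var}F\le C_P\,\mathbb E|\nabla F|^2$ for all smooth $F$ on $K$.

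**Theorem 3.1.** *The walk on an alcoved polytope with at least two alcoves satisfies*

$$N^3\Big(\sigma^2-\frac1{16}\Big)\le\frac1\lambda\le N\big(2n\sqrt{C_P}+\sqrt N\big)^2.$$

**Proof.** Let $\Delta^i$ be the neighbour of $\Delta$ across its $i$th facet $F_i$, with $\Delta^i=\Delta$ if $F_i\subset\partial K$. Then

$$\mathcal E(f,f)=\frac1{4N}\,\mathbb E\sum_i\big(f(\Delta)-f(\Delta^i)\big)^2.\tag{5}$$

*Left inequality.* Take a unit vector $w$ attaining $\sigma^2$, and let $f(\Delta)$ be the value of $\langle w,x\rangle$ at the centroid of $\Delta$. By (A), (B) and (5), $\mathcal E(f,f)\le N^{-3}$.

On a given alcove write $w=\sum c_ib_i$ with $\sum c_i=0$. By (A), $|c|^2\le N^2/16$. The gaps are uniform on the standard simplex, so the variance of $\langle w,x\rangle$ on this alcove is $|c|^2/(N(N+1))\le1/16$. Hence $\operatorname{Var}f\ge\sigma^2-1/16$.

*Right inequality.* Let $f$ have mean zero, and regard it as a piecewise constant function on $K$. Norms $\|\cdot\|_2$ refer to the uniform probability measure on $K$. Solve $-\operatorname{div}\nabla\psi=f$ with zero normal derivative on $\partial K$. We have

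$$\|\nabla\psi\|_2\le\sqrt{C_P}\,\|f\|_2,\qquad \|D^2\psi\|_2\le\|f\|_2,\tag{6}$$

where the Hessian carries the Hilbert–Schmidt norm. The first bound follows from $\|\nabla\psi\|_2^2=\mathbb E[f\psi]$. The second is the classical $H^2$ estimate for the Neumann problem on a bounded convex domain [9, §§3.1–3.2].

Let $J_i(\Delta)$ be the average of $\langle\nabla\psi,b_i\rangle$ over $F_i$. It vanishes on boundary facets and has opposite values on the two sides of an interior facet. The divergence theorem and (C) give $f(\Delta)=n\sum_iJ_i(\Delta)$. By (5) and Cauchy–Schwarz,

$$\|f\|_2^2=\frac n2\,\mathbb E\sum_i\big(f(\Delta)-f(\Delta^i)\big)J_i(\Delta)\le n\sqrt{N\mathcal E(f,f)}\,\Big(\mathbb E\sum_iJ_i^2\Big)^{1/2}.\tag{7}$$

Let $v_i$ be the vertex opposite $F_i$. For $h\in H^1(\Delta)$, the divergence theorem applied to $(x-v_i)h$ gives

$$\operatorname{avg}_{F_i}h=\operatorname{avg}_\Delta h+\frac1n\operatorname{avg}_\Delta\langle\nabla h,x-v_i\rangle.$$

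Take $h=\langle\nabla\psi,b_i\rangle$ and use $|x-v_i|\le\sqrt N/2$. Then

$$|J_i(\Delta)|\le\operatorname{avg}_\Delta|\langle\nabla\psi,b_i\rangle|+\frac{\sqrt N}{2n}\operatorname{avg}_\Delta|D^2\psi\,b_i|.$$

The inequalities of Minkowski and Jensen, together with (A) and (6), yield

$$\Big(\mathbb E\sum_iJ_i^2\Big)^{1/2}\le2\|\nabla\psi\|_2+\frac{\sqrt N}n\|D^2\psi\|_2\le\Big(2\sqrt{C_P}+\frac{\sqrt N}n\Big)\|f\|_2.$$

Substituting in (7) finishes the proof. □

**Example 3.2.** Let $T$ be a tree on the $N$ cards, with its edges oriented arbitrarily. Put

$$K_T=\{x:\ 0\le x_v-x_u\le1\text{ for every edge }u\to v\}.$$

The edge differences define a linear map $B$ that takes $K_T$ to $[0,1]^n$ and takes alcoves to unimodular simplices, that is, lattice simplices of volume $1/n!$. The states are the $n!$ cyclic orders. A move swaps two neighbouring cards unless they form an edge of $T$. A star gives the usual adjacent transposition shuffle of $n$ cards, and a path gives Stanley's triangulation of the cube [24].

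Let $\alpha$ be the least nonzero eigenvalue of $B^TB$, the Laplacian of $T$. Then $\sigma^2=1/(12\alpha)$, and $C_P\le1/(\pi^2\alpha)$ because the cube has Poincaré constant $1/\pi^2$. Since $\alpha\le1$ [7], Theorem 3.1 gives

$$\frac{N^3}{48\,\alpha}\le\frac1\lambda\le\frac{2N^3}{\alpha}.\tag{8}$$

On the other hand, $\operatorname{diam}K_T$ in (4) is the diameter of $T$. Two equal stars with adjacent centres form a tree of diameter 3 with $\alpha=O(1/N)$. This already contradicts (2).

### 3.2 Slow Mixing

To reach every bound in (1), we add to the double star some cards that must stay between the two centres.

**Definition 3.3.** For positive integers $r$ and $a$ let $n=2r+a$. Fix one card at $0$. The alcoved polytope $K(r,a)$ is given in the other $n$ coordinates by

$$0\le t\le1,\qquad 0\le y_i\le1,\qquad t\le y_i'\le t+1,\qquad 0\le z_j\le t,$$

where $1\le i\le r$ and $1\le j\le a-1$.

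**Theorem 3.4.** *Let $r$ exceed a sufficiently large absolute constant, and let $1\le a\le\sqrt r$. The walk on $K(r,a)$ is geometrically constructible with $p=1/(2N)$ and $\Phi_g=1/(3nN)$. It satisfies $\Phi_g\le\Phi\le3\Phi_g$ and*

$$\lambda=\Theta(a^2\Phi_g^2),\qquad \rho=\Theta(a\,\Phi_g^2),\qquad \tau=\Theta\big(1/(a\,\Phi_g^2)\big).$$

**Proof.** Note that $2r\le N\le4r$. Write $y_i'=t+u_i$ and $z_j=ts_j$. For a uniform point of $K(r,a)$ the variables $t,y_i,u_i,s_j$ are independent. The variable $t$ has density $at^{a-1}$, and the others are uniform on $[0,1]$.

*Conductance.* The widest difference of two coordinates is $y_i'-y_j$, which ranges over $[-1,2]$. So the diameter is 3, and (4) gives $\Phi_g$.

The set $S=\{y_1\le y_2\}$ has measure $1/2$. Since $y_1-y_2$ has density 1 at zero, the section $y_1=y_2$ has area $\sqrt2\operatorname{vol}K$. By (C), $|Cut(S)|=|V|/n$, so $\Phi\le2p/n=3\Phi_g$.

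*Spectral gap.* Let
$$\ell=\frac1r\sum_i(y_i'-y_i)=t+\frac1r\sum_i(u_i-y_i).$$
Then $|\nabla\ell|^2=2/r$ and

$$\operatorname{Var}\ell=\frac a{(a+1)^2(a+2)}+\frac1{6r}\ge\frac1{12a^2}+\frac1{6r}.$$

Thus $\sigma^2\ge r/(24a^2)+1/12$, and Theorem 3.1 gives $\lambda\le96a^2/N^4$.

If $h(1)=0$, integration by parts gives $\int_0^1t^{a-1}h^2=-\frac2a\int_0^1t^ahh'$. By Cauchy–Schwarz, the law of $t$ therefore has Poincaré constant at most $4/a^2$.

Now express a function $F$ on $K$ in the independent variables. Its derivative in $t$ is the inner product of $\nabla F$ with a vector in $[0,1]^N$, so its square is at most $N|\nabla F|^2$. The squares of the other derivatives sum to at most $|\nabla F|^2$. Tensorization of variance gives $C_P\le4N/a^2+1\le5N/a^2$. Theorem 3.1 then gives $\lambda\ge a^2/(30N^4)$.

Theorem 2.1 and Corollary 2.2 now show that $\rho=\Omega(a\Phi_g^2)$ and $\tau=O(1/(a\Phi_g^2))$. For the reverse bounds we find two distant sets.

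*Two distant sets.* Let $f(\Delta)$ be the value of $\ell$ at the centroid of $\Delta$. We claim that $f$ is close to $t$, even when $t$ is conditioned to take an unlikely value.

The centroid of the alcove containing $x$ has coordinates $\lfloor x_v\rfloor+k_v/N$, where $k_v$ counts the cards whose fractional part is smaller than that of $x_v$. Given $t$, the fractional parts of the $2r$ coordinates $y_i,y_i'$ are independent and uniform. If one of them, $x_v$, has fractional part $\theta$, then $k_v$ is a $\mathrm{Bin}(2r-1,\theta)$ variable plus a number between $0$ and $a+1$. Hence

$$\mathbb E\big[\,|k_v/N-\theta|\ \big|\ t\,\big]\le\frac{\sqrt r+a+2}N\le\frac2{\sqrt r}.$$

It follows that $\mathbb E[\,|f-\ell|\mid t\,]\le4/\sqrt r$. Also $\mathbb E[\,|\ell-t|\mid t\,]\le1/\sqrt r$. For large $r$, Markov's inequality gives

$$\Pr\big[\,|f-t|>1/20\ \big|\ t\,\big]\le1/12.$$

Put $A=\{f\le1/10\}$ and $B=\{f\ge1/5\}$. The events $t\le1/20$ and $t\ge1/4$ show that

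$$\pi(A)\ge\tfrac{11}{12}\,20^{-a}\ge22^{-a},\qquad \pi(B)\ge\tfrac34-\tfrac1{12}=\tfrac23.$$

By (B), one move changes $f$ by at most $2/(rN)$. So the distance from $A$ to $B$ is at least $rN/20\ge L$, where $L=N^2/80$.

Lemma 2.3 gives $\rho\le4a/L^2$. For $m\le L^2/(8a)$ it also gives

$$\Pr[X_m\in B\mid X_0\in A]\le2\cdot22^{a/2}e^{-4a}<\tfrac14.$$

Since $2/3-1/4>1/e$, we conclude that $\tau>L^2/(8a)$. □

The case $a=1$ shows that the first two bounds in (1) are tight. The third bound and Corollary 2.2 are tight for every $a$, and so for every order of $\lambda$ between $\Phi_g^2$ and $\Phi_g^2/p$. Both parts of (2) fail throughout this range. Because $\Phi\le3\Phi_g$, they still fail if $\Phi_g$ is replaced by the true conductance.

## 4. PRISMS AND BOTTLENECKS IN THE CUBE

Consider any unimodular triangulation of $[0,1]^n$. If its primitive integer facet normals have $\ell_1$-norm at most $k$, then (3) holds for the $\ell_\infty$-norm with $\beta=kn$. Theorem 2.1 gives

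$$\tau=O(k^2n^4).\tag{9}$$

The usual triangulation has $k=2$, and the double star has $k=3$. We now show that no polynomial bound holds without a restriction on $k$.

### 4.1 The Triangulation

Fix positive weights $c_1,\dots,c_n$ and let $\ell(x)=\sum c_ix_i$. Order each set $\{0,1\}^d$ by $\sum_{i\le d}c_iv_i$, breaking ties lexicographically.

We define triangulations $\mathcal T_d$ of $[0,1]^d$, starting with a single point $\mathcal T_0$. A simplex of $\mathcal T_{d-1}$ with vertices $v_1<\dots<v_d$ gives rise to the $d$ simplices

$$\operatorname{conv}\big\{(v_1,1),\dots,(v_j,1),(v_j,0),\dots,(v_d,0)\big\},\qquad 1\le j\le d.$$

This is the staircase triangulation of the prism over that simplex. The prisms fit together because all of them use the same order. Each new simplex has a vertical edge of length 1 and projects onto a unimodular simplex, so it is unimodular.

The triangulation is also regular. If heights $\omega(v)$ induce $\mathcal T_{d-1}$, then for small $\varepsilon>0$ the heights $\omega(v)+\varepsilon y\operatorname{rank}(v)$ at the points $(v,y)$ induce $\mathcal T_d$ (see [4]).

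We will choose the weights so that nearly every simplex is very thin in the direction of $\ell$. To follow the thickness, take a point $x$ of the cube. Draw a vertex $v$ of the simplex of $\mathcal T_d$ containing $(x_1,\dots,x_d)$, using the barycentric coordinates of that point as probabilities. Let $\nu_d$ be the law of $\sum_{i\le d}c_iv_i$.

In a staircase triangulation, the first $x_d$ units of barycentric mass go to the top of the prism and the rest stay on the bottom. Therefore

$$\nu_d\text{ is obtained from }\nu_{d-1}\text{ by raising its lowest }x_d\text{ units of mass by }c_d.\tag{10}$$

For a probability measure on $\mathbb Z$ with finite support, let $U_x$ raise the lowest $x$ units of mass by 1. Call a measure *narrow* if its support lies within two consecutive integers.

**Lemma 4.1.** *Each $U_x$ takes narrow measures to narrow measures. If $\nu$ is supported on $\{h,h+R\}\subset\mathbb Z$ with $R\ge1$, and $x_1,\dots,x_M\in[0,1]$ satisfy $\sum_i\min(x_i,1-x_i)>R$, then $U_{x_M}\cdots U_{x_1}\nu$ is narrow.*

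The proof is in the Appendix. The lemma lets one block of coordinates reduce the thickness by a factor of $R$.

### 4.2 Slow Mixing

**Theorem 4.2.** *For all sufficiently large $n$, the cube $[0,1]^n$ has a regular unimodular triangulation with a set $S$ of simplices such that*

$$\frac{n!}3\le|S|\le\frac{n!}2,\qquad |Cut(S)|\le n^{-(1/4-o(1))\sqrt n}\,n!.$$

*Every chain that moves between simplices sharing a facet and has uniform stationary distribution, whether reversible or not, has $\tau\ge n^{(1/4-o(1))\sqrt n}$.*

**Proof.** Put $M=\lfloor\sqrt n\rfloor$ and $R=\lfloor\sqrt M\rfloor$. Split the coordinates into $M$ consecutive blocks, each of size at least $M$. Give the coordinates of block $i$ the weight $R^{1-i}$, and take the resulting triangulation $\mathcal T_n$.

Let $x$ be uniform on the cube, so that the simplex $\Delta$ containing it is uniform on $\mathcal T_n$. Write $W(\Delta)=\max_\Delta\ell-\min_\Delta\ell$. Almost surely all barycentric coordinates of $x$ are positive, and then $W(\Delta)$ is the diameter of the support of $\nu_n$.

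Say that block $i$ *succeeds* if, at its end, the measure in (10) is supported within two consecutive multiples of $R^{1-i}$. The first block starts from a point mass, so it always succeeds.

Suppose that block $i-1$ succeeds. In units of $R^{1-i}$, the measure at the start of block $i$ is supported on a set $\{h,h+R\}\subset\mathbb Z$. The variables $2\min(x_j,1-x_j)$ in block $i$ are uniform on $[0,1]$, and are independent of each other and of the earlier blocks. By Lemma 4.1, failure requires the first $M$ of them to have sum at most $2R$. This has probability at most $(2R)^M/M!$.

If every block succeeds then $W\le R^{1-M}$, and in all cases $W\le n$. Thus

$$\mathbb EW\le R^{1-M}+nM\,\frac{(2R)^M}{M!}=n^{-(1/4-o(1))\sqrt n}.\tag{11}$$

Let $f(\Delta)=\min_\Delta\ell$ and $S_\theta=\{f\le\theta\}$. Adjacent simplices share a vertex, so $|f(\Delta)-f(\Delta')|\le W(\Delta)+W(\Delta')$. Each simplex has at most $N$ neighbours. Consequently

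$$\int_{\mathbb R}|Cut(S_\theta)|\,d\theta=\sum_{\text{edges }\Delta\Delta'}|f(\Delta)-f(\Delta')|\le N\,n!\,\mathbb EW.\tag{12}$$

Since $c_1=1$, the variable $\ell(x)$ has density at most 1. Let $\theta_0$ be its median, and consider $\theta\in[\theta_0-\frac1{10},\theta_0-\frac1{20}]$. From $\ell(x)-W\le f\le\ell(x)$ and (11) we get

$$\tfrac25\le\pi(S_\theta)\le\tfrac12+\Pr[W>\tfrac1{20}]=\tfrac12+o(1).$$

By (12), some such $\theta$ has $|Cut(S_\theta)|\le20N\,n!\,\mathbb EW$. Take $S$ to be the smaller of $S_\theta$ and its complement.

Finally, start any chain as in the statement from the uniform distribution on $S$. Its distribution is at most $3\pi$ at all times, so each step crosses from $S$ to its complement with probability at most $3|Cut(S)|/n!$. By time $\tau$ the complement must have probability at least $1/2-1/e$. This gives the bound on $\tau$. □

## 5. CONCLUDING REMARKS

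### 5.1 Observations

The usual triangulation of the cube, the double star, and the triangulation of Theorem 4.2 all have $n!$ cells of equal volume. Their mixing times are $\Theta(n^3\log n)$, $\Theta(n^4)$ and superpolynomial. So a better isoperimetric inequality for the body alone cannot yield (2). Any such bound must use more information about the cells.

The upper bound on $\rho$ and the lower bound on $\tau$ in Theorem 3.4 use only distances and measures of sets. They hold for every reversible chain on the same graph with uniform stationary distribution, so reweighting the moves does not help.

Klartag [14] proved that $C_P=O(\sigma^2\log n)$ for every convex body. With Theorem 3.1, this shows that $1/\lambda$ is within a factor $O(\log n)$ of $n^3\sigma^2$ for every alcoved polytope with $\sigma^2\ge1/8$.

### 5.2 Problems

**Problem 1.** Does the $n$-cube have a unimodular triangulation with a balanced cut of only $2^{-\Omega(n)}n!$ edges? Our construction loses by making each block long enough to fail rarely.

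**Problem 2.** What is the correct dependence on $k$ in (9)? Theorem 3.4 shows that the bound is tight for $k=3$. For $3\le k\le n/2$, two equal stars joined by a path give a tree of diameter $k$ with $\alpha=O(1/(kn))$, and (8) then gives only $\Omega(kn^4)$.

## APPENDIX

**Proof of Lemma 2.3.** Let $h$ change by at most 1 along each edge. The inequality $(e^{u/2}-e^{v/2})^2\le(u-v)^2(e^u+e^v)/8$ gives

$$\rho\operatorname{Ent}e^{\theta h}\le\mathcal E(e^{\theta h/2},e^{\theta h/2})\le\frac{\theta^2}8\,\mathbb Ee^{\theta h}.$$

So the derivative of $\theta^{-1}\log\mathbb Ee^{\theta h}$ is at most $1/(8\rho)$, and $\log\mathbb Ee^{\theta(h-\mathbb Eh)}\le\theta^2/(8\rho)$ for $\theta>0$. Apply this to the distance from $A$ and to its negative, and multiply. The result is
$$\pi(A)\pi(B)e^{\theta L}\le e^{\theta^2/(4\rho)}.$$
The choice $\theta=2\rho L$ proves the first bound.

For the second, let $P$ be the transition matrix, $T_j$ the Chebyshev polynomials, and $Z_m$ a sum of $m$ independent random signs. Then $P^m=\mathbb E\,T_{|Z_m|}(P)$. Each $T_j(P)$ has norm at most 1 on $L^2(\pi)$, and $\langle1_A,T_j(P)1_B\rangle_\pi=0$ for $j<L$. Therefore

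$$\langle1_A,P^m1_B\rangle_\pi\le\sqrt{\pi(A)}\,\Pr[|Z_m|\ge L]\le2\sqrt{\pi(A)}\,e^{-L^2/(2m)}.$$

Divide by $\pi(A)$. □

**Proof of Lemma 4.1.** If a measure is supported on $\{c,c+1\}$, mass reaches $c+2$ only when all the mass at $c$ has been raised. This proves the first statement.

For the second, suppose that the final measure is not narrow. Then none of the earlier measures is narrow, and $\theta=\nu(\{h\})$ lies in $(0,1)$. Split each measure into a *lower part*, consisting of its lowest $\theta$ units of mass, and an *upper part*. Initially both parts are point masses.

A step $U_x$ raises the lowest $\min(x,\theta)$ units of the lower part and the lowest $(x-\theta)_+$ units of the upper part. If both parts are narrow before the step, so are their images. We claim that the image of the lower part still lies weakly below the image of the upper part.

If it did not, then some mass of the lower part and some mass of the upper part began at the same integer $c$, and only the former was raised. Both parts were narrow, so the whole measure was supported on $\{c-1,c,c+1\}$. Since some but not all of the mass at $c$ was raised, all the mass at $c-1$ was raised and none at $c+1$ was. The new measure would be narrow, a contradiction.

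By induction, at every step the two images are the new lower and upper parts, and both are narrow. Consider the difference between the means of the two parts, each normalized to mass 1. It starts at $R$ and is never negative. The step $U_x$ reduces it by $x/\theta$ if $x\le\theta$, and by $(1-x)/(1-\theta)$ otherwise. Either amount is at least $\min(x,1-x)$. Hence $\sum_i\min(x_i,1-x_i)\le R$, contrary to the hypothesis. □
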